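# Constant-Discrepancy User Grouping and Ordering for Sequential-Then-Parallel Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how much of the heterogeneity in sequential-then-parallel training can be removed by choosing the groups and the order within them. Each of $N=MK$ users is described by an arbitrary vector in the Euclidean unit ball, such as its scaled label histogram and delay. We prove that the users can be arranged into $M$ ordered groups of size $K$ with three properties in every coordinate. Each group total is within a universal constant of its proportional share. Each group's running imbalance exceeds $x$ at no more than a $2e^{-cx^2}$ fraction of its steps. At every step, the root-mean-square imbalance over the groups is $O(\sqrt{1+\log K/M})$. No constant depends on $N$, $M$, or the dimension. Thus the $\ell_2$-to-$\ell_\infty$ Steinitz problem has a constant bound once the maximum over steps is replaced by an exponential moment, and we prove the same for signed prefix sums. We do not obtain a constant bound for the maximum itself. For that quantity we prove $O(\sqrt{\log\kappa+\log\log N})$, where $\kappa$ is the condition number of the vectors' covariance on its range. This improves Banaszczyk's $O(\sqrt{\log N})$ whenever $\kappa=N^{o(1)}$. For label-skewed, smooth, strongly convex losses with exact gradients, we obtain a nearly optimal per-round delay together with a heterogeneity error independent of $K$, provided that $M\ge\log K$ or the step size is small. All results are existential.**

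***Index Terms*—Hierarchical split learning, user grouping, Steinitz problem, prefix discrepancy.**

## I. Introduction

Edge networks train models on data that stay with the users. In split learning (SL), users update a shared model one after another [2], so a round takes as long as all their updates together. Hybrid schemes shorten the round through parallelism [3], [4]. In group-based hierarchical split learning (GHSL), Zhang, Wu, Song, and Shen [1] divide the users into groups, train sequentially within each group, and average the group models.

That work identifies grouping as the central design decision. However, it treats the number of rounds as a black box and assigns users according to their resources. This leaves a basic question: how well can the best schedule balance data and delay at the same time?

Balanced group totals are not enough. A model is updated along its group, so it drifts whenever an initial segment of the group over-represents a class. In a random schedule this imbalance can have order $\sqrt K$ for groups of size $K$. Bounding it in every coordinate is the $\ell_2$-to-$\ell_\infty$ Steinitz problem, called herding in machine learning. To our knowledge, the best published bound in terms of the number $N$ of vectors is $O(\sqrt{\log N})$ [10]. Whether a constant suffices is open.

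In this paper, we prove constant bounds for the two averages that enter the analysis of GHSL: the average along a group and the average across groups. The bounds hold for all coordinates at once and need no assumption on the data beyond normalization. Our contributions are the following.

1) We prove an averaged form of the prefix Komlós conjecture. For any sequence in the Euclidean unit ball and any probability weights on its prefixes, one signing gives every coordinate a bounded exponential square moment (Theorem 1).
2) We prove that schedules exist with constant imbalance in group totals and on average along every group. If $M\ge\log K$, the imbalance is also constant in mean square across groups at every step (Theorem 2).
3) We bound the worst prefix by $O(\sqrt{\log\kappa+\log\log N})$ for vectors whose covariance has condition number $\kappa$ on its range (Theorem 3).
4) We derive delay and convergence guarantees for GHSL under label skew, for smooth, strongly convex losses and exact gradients (Theorem 4).

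We do not settle the worst-prefix problem for arbitrary vectors, and we give no efficient algorithm.

Section II reviews earlier work and Section III sets up the problem. Section IV develops the rounding scheme, which Section V applies to signed prefixes. Sections VI and VII construct the schedules. Section VIII treats convergence and delay, and Section IX concludes.

## II. Related Work

Li and Lyu analyze sequential training on heterogeneous data in a random order [5]. Lu, Guo, and De Sa show that orders with small gradient prefix sums converge faster than random ones [6], and Cooper et al. extend this approach to parallel workers by balancing pairs [7]. Their prefix bounds contain logarithmic factors. Cha, Lee, and Yun prove lower bounds for arbitrary orders [8]. Our convergence argument uses the reference sequence of Mishchenko, Khaled, and Richtárik [9].

In discrepancy theory, Banaszczyk signs any $N$ vectors of the Euclidean unit ball so that all prefixes have $\ell_\infty$ norm $O(\sqrt{\log N})$ [10]. Chobanyan's transference turns such signings into orders [11]. The question of a constant bound is discussed by Bansal et al. [12]. The self-balancing walk [13] and the online algorithm of Kulkarni, Reis, and Rothvoss [14] give subgaussian prefix sums. Passing from those distributional bounds to all coordinates of one signing costs a logarithmic factor.

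Recent preprints prove the Komlós conjecture, which concerns only the complete sum [15], [16]. For prefixes in the Euclidean norm, Dutta, Jha, and Jiang give near-optimal constructive bounds [17], and an OpenAI preprint obtains $O(\sqrt d)$ in dimension $d$ [18]. A Euclidean bound controls the average coordinate at every step. It allows a fixed class to be badly represented throughout training.

Our bounds, in contrast, control every coordinate, and the averaging is over steps or groups. Several ingredients are borrowed. Rounding through a nearly shift-invariant density is due to Guo, Fang, and Lu [15], and Lemma 3 adapts the splitting argument of Karingula and Lovett [16]. Linear feedback appears in [13]. To the best of our knowledge, its combination with such densities, and the use of Gaussian correlation to add Dirichlet eigenvalues, originate in [18]. Our contributions are the formulation in Proposition 1, the constraints to which we apply it, and Theorems 1–4. We prove the borrowed steps in the form needed, so no result depends on these preprints.

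## III. Considered Scenario

There are $N=MK$ users. User $n$ has a *profile* $v_n\in\mathbb R^d$ with $|v_n|\le1$, where $|\cdot|$ is the Euclidean norm. Let $\bar v$ be the mean profile. A *schedule* is a bijection $\pi:[M]\times[K]\to[N]$, where $\pi(m,k)$ is the $k$-th user of group $m$. The *running imbalance* is

$$S_{m,k}=\sum_{l\le k}\big(v_{\pi(m,l)}-\bar v\big),$$

and $S_{m,k,j}$ is its $j$-th coordinate.

For $z\in\mathbb R^K$, define

$$\|z\|_\psi=\inf\Big\{c>0:\ \frac1K\sum_{k=1}^K e^{z_k^2/c^2}\le2\Big\}.$$

This norm is permutation invariant, monotone in each $|z_k|$, and at most $2\|z\|_\infty$. If $\|z\|_\psi\le c$, then $K^{-1}\sum_kz_k^2\le c^2$, and at most a $2e^{-x^2/c^2}$ fraction of the entries exceed $x$ in absolute value.

We write $\|\cdot\|$ for the operator norm and $C$ for a universal constant that may change between occurrences. Expectations involving $g$ refer to the standard Gaussian measure $\gamma$.

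## IV. Feedback Rounding Scheme

The scheme has three steps. A linear recursion keeps the prefix sums small when its inputs are Gaussian. We then find a nearly shift-invariant distribution on the inputs that satisfy the desired constraints. Finally, we select an input for which all coefficients are exact signs.

### A. Feedback Recursion

Fix $\sigma=100$, $\alpha=10^{-7}$, and $s=\sigma/\sqrt\alpha$. Given $u_1,\dots,u_n$ with $|u_k|\le1$ and an input $g\in\mathbb R^n$, set $X_0=0$ and

$$p_k=-\alpha\langle u_k,X_{k-1}\rangle,\qquad \varepsilon_k=\sigma g_k+p_k,\qquad X_k=X_{k-1}+\varepsilon_ku_k. \tag{1}$$

All these quantities are linear in $g$, and $p_k$ depends only on $g_1,\dots,g_{k-1}$. Define the response to input $l$ by $r_{l,k}=0$ for $k<l$, $r_{l,l}=u_l$, and

$$q_{l,k}=\langle u_k,r_{l,k-1}\rangle,\qquad r_{l,k}=r_{l,k-1}-\alpha q_{l,k}u_k\qquad(k>l).$$

Then $X_k=\sigma\sum_l g_lr_{l,k}$ and $p_k=-\alpha\sigma\sum_{l<k}g_lq_{l,k}$.

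*Lemma 1:* The recursion has the following properties.

(i) $|r_{l,k}|\le1$ and $\alpha\sum_{k>l}q_{l,k}^2\le1$.

(ii) $\operatorname{Cov}X_k\preceq s^2I$.

(iii) $|\varepsilon|\le2\sigma|g|$. Consequently, $\mathbb E F(\varepsilon)\le\mathbb EF(2\sigma g)$ for every seminorm $F$.

*Proof:* Expanding the square gives $|r_{l,k}|^2\le|r_{l,k-1}|^2-\alpha q_{l,k}^2$ for $k>l$, which proves (i). Part (ii) follows by induction from

$$(I-\alpha uu^\top)^2+\alpha uu^\top\preceq I\qquad(|u|\le1).$$

For (iii), we have $0\le|X_n|^2\le\sum_k(\varepsilon_k^2-2\varepsilon_kp_k/\alpha)$, so $\langle\varepsilon,p\rangle\le\alpha|\varepsilon|^2/2$. Hence $|\varepsilon|^2\le\sigma|\varepsilon||g|+|\varepsilon|^2/2$. This proves the norm bound and gives $\operatorname{Cov}\varepsilon\preceq4\sigma^2I$. Adding an independent centered Gaussian vector to $\varepsilon$ therefore produces the law of $2\sigma g$, and Jensen's inequality finishes the proof. □

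### B. Constraints and Their Loads

A *constraint* is an even convex function $\Phi:\mathbb R^n\to[0,\infty)$ with $\mathbb E\Phi(g)\le1/2$. An input *satisfies* it if $\Phi(g)<1$. Its *load* on input $l$ is $\mathbb E(\partial_l\Phi(g))^2$.

*Lemma 2:* Suppose finitely many constraints $\Phi_a$ have total load at most $1/8$ on each input. Let $\Omega$ be the open convex set on which all are satisfied. Then there is an even Lipschitz probability density $\rho$, with compact support in $\Omega$, such that $\|\partial_l\rho\|_{L^1}\le5$ for every $l$.

*Proof:* Let $V$ be a nonempty open set. Call $f$ admissible for $V$ if it is Lipschitz, has compact support in $V$, and satisfies $\int f^2d\gamma=1$. For $\omega\in(0,\infty)^n$, put

$$\mathcal E_\omega(f)=\sum_l\omega_l\int(\partial_lf)^2d\gamma,\qquad \lambda_\omega(V)=\inf_{f\text{ admissible}}\mathcal E_\omega(f).$$

Let $O_t$ be the stationary Ornstein–Uhlenbeck process with generator $\sum_l\omega_l(\partial_l^2-x_l\partial_l)$. The process killed on leaving $V$ has semigroup $e^{-tH_V}$, where $H_V$ is the Dirichlet operator of $\mathcal E_\omega$ on $V$ [19, Sec. 4.4]. Its survival probability is $\langle1,e^{-tH_V}1\rangle$.

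By the spectral theorem, this probability is at most $e^{-t\lambda_\omega(V)}$. By positivity of the semigroup and Jensen's inequality, it is at least $\|f\|_\infty^{-2}e^{-t\mathcal E_\omega(f)}$ for each admissible $f$. Thus

$$\lambda_\omega(V)=-\lim_{t\to\infty}t^{-1}\log\Pr\{O_{t'}\in V\text{ for all }t'\in[0,t]\}. \tag{2}$$

Royen's Gaussian correlation inequality [20] states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for symmetric closed convex sets under any centered finite-dimensional Gaussian law. Apply it to the events that $\Phi_a(O_{t'})\le1-\delta$ on a finite time grid. Refine the grid and then let $\delta\downarrow0$. By continuity of paths and (2),

$$\lambda_\omega(\Omega)\le\sum_a\lambda_\omega(\{\Phi_a<1\}).$$

The function $(1-\Phi_a)_+$ has $L^2(\gamma)$ norm at least $1/2$. It is a limit, in norm and in energy, of cutoffs of $(1-\delta-\Phi_a)_+$. We may therefore use it as a test function, obtaining

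$$\lambda_\omega(\Omega)\le4\sum_l\omega_l\sum_a\mathbb E(\partial_l\Phi_a)^2\le\frac12\sum_l\omega_l. \tag{3}$$

Let $\mathcal S$ consist of the vectors that coordinatewise dominate $(\int(\partial_lf)^2d\gamma)_l$ for some $f$ admissible for $\Omega$. This set is convex, because $f=(\theta f_1^2+(1-\theta)f_2^2)^{1/2}$ satisfies

$$(\partial_lf)^2\le\theta(\partial_lf_1)^2+(1-\theta)(\partial_lf_2)^2.$$

Suppose $(1,\dots,1)\notin\mathcal S$. Separation gives a nonzero $\omega\ge0$ with $\langle\omega,z\rangle\ge\sum_l\omega_l$ on $\mathcal S$. Adding a small positive number to each $\omega_l$ contradicts (3). Hence some admissible $f$ has $\int(\partial_lf)^2d\gamma\le1$ for all $l$. Combining $f(x)$ with $f(-x)$ as above makes it even.

Let $\rho$ be the Lebesgue density of $f^2d\gamma$. Gaussian integration by parts gives

$$J_l:=\int x_l^2f^2d\gamma=1+2\int x_lf\,\partial_lf\,d\gamma\le1+2\sqrt{J_l}.$$

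Therefore $\|\partial_l\rho\|_{L^1}\le2+\sqrt{J_l}\le3+\sqrt2<5$. □

### C. Exact Rounding

*Lemma 3:* Let $P$ be a finitely supported, mean-zero distribution on $\mathbb R^n$. Suppose that translating $P$ by $6e_l$ changes it by at most $1/6$ in total variation, for each $l$. Let $\tilde p_l:\mathbb R^{l-1}\to[-1/2,1/2]$ be arbitrary functions. Then some $y$ in the convex hull of the support of $P$ satisfies

$$y_l+\tilde p_l(y_1,\dots,y_{l-1})\in\{-1,1\}\qquad\text{for all }l.$$

*Proof:* We allow extra coordinates. That is, we show that if $P$ lives on $\mathbb R^n\times\mathbb R^{n'}$ and has mean $(0,z)$, then a point $(y,z)$ of the required kind lies in the convex hull. We use induction on $n$, the case $n=0$ being immediate.

Put $e=3e_n$ and append a binary coordinate by setting

$$P'(x,1)=\tfrac12\min\{P(x+e),P(x-e)\},\qquad P'(x,0)=\tfrac12\max\{P(x+e),P(x-e)\}.$$

This is a distribution whose $x$-marginal has the same mean as $P$. The binary coordinate has mean $b=(1-t)/2$, where $t\le1/6$ is the total variation distance for the shift $6e_n$. Sorting pairs of numbers does not increase their $\ell_1$ distance. Hence $P'$ satisfies the hypothesis for $l<n$.

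Induction gives suitable $y_1,\dots,y_{n-1}$ and a convex combination of support points

$$\sum_i\lambda_i(x_i,b_i)=(y_1,\dots,y_{n-1},0,z,b).$$

If $b_i=0$, choose a sign $\xi_i$ such that $x_i+\xi_ie$ is in the support of $P$. If $b_i=1$, both signs are available. Put $c=\sum_{b_i=0}\lambda_i\xi_i$, so that $|c|\le1-b$.

We can now give coordinate $n$ any value in $[3(c-b),3(c+b)]$, keeping the other coordinates fixed and staying in the convex hull. This interval has length $6b\ge5/2$. Its left end is at most $3t\le1/2$, and its right end is at least $-1/2$. It therefore contains $1-\tilde p_n$ or $-1-\tilde p_n$. □

*Proposition 1:* Run (1) on one or several sequences, with separate inputs. Suppose finitely many constraints on the joint input have total load at most $1/10$ on each input. Then some $g$ satisfies all of them and makes every $\varepsilon_k$ equal to $\pm1$.

*Proof:* Add the functions $2|p_k|$. By Lemma 1, their means are at most $2\sigma\sqrt\alpha<1/2$, and their total load on any input is at most $4\alpha\sigma^2=0.004$. Lemma 2 applies to the enlarged family.

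Draw a point from $\rho$ and multiply it by $\sigma$. A shift by $6e_l$ changes its law by at most $\frac12\cdot\frac6\sigma\cdot5<\frac16$ in total variation. Round the point to the nearest element of $h^{-1}\mathbb Z^n$, where $h$ is a large integer. The resulting law is symmetric, obeys the same shift bounds, and has finite support in $\sigma\Omega$.

List the inputs one sequence after another. Apply Lemma 3 with $y=\sigma g$, and with $\tilde p_k$ equal to $p_k$ clipped to $[-1/2,1/2]$. The resulting $g$ lies in $\Omega$, where the clipping is inactive. □

*Lemma 4:* Let $Z$ be a $b$-Lipschitz seminorm, with $b>0$, and let $t\ge2$. There is a constraint that enforces $Z(g)\le\mathbb EZ+(t+1)b$ and has load at most $(Z(e_l)/b)^2e^{-t^2/2}$ on input $l$.

*Proof:* Take $\Phi=(Z-\mathbb EZ-tb)_+/b$. Gaussian concentration gives $\Pr\{Z>\mathbb EZ+xb\}\le e^{-x^2/2}$. Hence $\mathbb E\Phi\le\int_t^\infty e^{-x^2/2}dx<1/2$. The load bound follows from $|\partial_lZ|\le Z(e_l)$. □

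## V. Prefix Discrepancy Analysis

*Theorem 1:* There is a universal constant $C_1$ with the following property. Let $u_{m,k}\in\mathbb R^d$ satisfy $|u_{m,k}|\le1$ for $m\in[M]$ and $k\in[K]$. Let $\nu$ be any probability vector on $[K]$. Then there are signs such that the sums $X_{m,k}=\sum_{l\le k}\varepsilon_{m,l}u_{m,l}$ satisfy

$$\sum_k\nu_k\exp\big(X_{m,k,j}^2/C_1^2\big)\le2\qquad\text{for all }m,j, \tag{4}$$

$$\Big(\sum_mX_{m,k,j}^2\Big)^{1/2}\le C_1\big(\sqrt M+\sqrt{\log K}\big)\qquad\text{for all }k,j. \tag{5}$$

*Proof:* Run (1) separately for each $m$, and denote the responses by $r^m_{l,k}$. Put $c=4s$ and

$$\Phi_{m,j}=\sum_k\nu_k\big(e^{X_{m,k,j}^2/c^2}-1\big).$$

This function is even, convex, and nonnegative. A centered Gaussian variable $X$ of variance at most $s^2$ satisfies

$$\mathbb Ee^{X^2/c^2}\le(7/8)^{-1/2},\qquad \mathbb EX^2e^{2X^2/c^2}\le(3/4)^{-3/2}s^2\le2s^2.$$

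By Lemma 1(ii), $\Phi_{m,j}$ is therefore a constraint. It depends only on the inputs of sequence $m$. Differentiating and applying Cauchy–Schwarz in $k$ gives

$$\mathbb E(\partial_{m,l}\Phi_{m,j})^2\le\frac{8\sigma^2s^2}{c^4}\sum_k\nu_k(r^m_{l,k,j})^2=\frac\alpha{32}\sum_k\nu_k(r^m_{l,k,j})^2.$$

By Lemma 1(i), the sum of these loads over $j$ is at most $\alpha/32$, whatever the dimension and the length.

Next let $Z_{k,j}=(\sum_mX_{m,k,j}^2)^{1/2}$. The sequences use disjoint inputs, so this seminorm is $s$-Lipschitz. Its mean is at most $s\sqrt M$, and $Z_{k,j}(e_{m,l})=\sigma|r^m_{l,k,j}|$. Apply Lemma 4 with $t=2+\sqrt{2\log K}$. The total load of these constraints on input $(m,l)$ is at most

$$\frac\alpha K\sum_{k,j}(r^m_{l,k,j})^2\le\alpha.$$

Proposition 1 now gives signs that satisfy both families, which proves (4) and (5). □

*Remark 1:* Take $M=1$. If $\nu$ is concentrated on the last prefix, (4) is the Komlós bound. Inequality (5) is Banaszczyk's prefix bound, attained here by the same signing. For general $\nu$, every coordinate has $L^p(\nu)$ norm $O(\sqrt p)$ for all $p\ge1$.

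## VI. Two-Stage User Grouping and Ordering

*Theorem 2:* For all $M,K,d$ and all profiles, there is a schedule such that, for every coordinate $j$,

(a) $|S_{m,K,j}|\le C$ for every group $m$;

(b) $\|(S_{m,k,j})_{k\le K}\|_\psi\le C$ for every group $m$;

(c) $\dfrac1M\sum_mS_{m,k,j}^2\le C\Big(1+\dfrac{\log K}{M}\Big)$ for every step $k$.

The proof first chooses the groups and then orders them.

### A. First Stage: Grouping

This stage uses the standard reductions of [21], [22]. By Theorem 1, every finite family in the unit ball has a signed sum of $\ell_\infty$ norm at most $C_1$. It follows that, for each $p\in[0,1]$, some subfamily has a sum within $C_1$ of $p$ times the total.

To see this for dyadic $p$, give every vector the coefficient $p$ and remove binary digits, starting with the last. At digit $i$, sign the vectors whose digit is one and change their coefficients by $\pm2^{-i}$ accordingly. The total error is at most $C_1\sum_i2^{-i}\le C_1$. Other values of $p$ follow by a limit, since there are finitely many subfamilies.

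Apply this fact to $\tilde v_n=(v_n,1)/\sqrt2$. A set of users assigned to $m\ge2$ groups is split proportionally between $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ groups. On passing to a part with $m'$ groups, the sum per group changes by at most $C_1/m'$ in $\ell_\infty$. Since $m'\le2m/3$, these changes total at most $3C_1$ along any branch.

Put $C_2=3\sqrt2C_1$. Every final group has size within $C_2$ of $K$ and profile sum within $C_2$ of $K\bar v$. Move surplus users to the groups that are too small. Each group gains or loses at most $C_2$ users, so (a) holds with constant $2C_2$.

### B. Second Stage: Ordering

Assume $K\ge2$, since otherwise (a) implies the other claims. Subtract each group's mean from its profiles. In any current order, denote the resulting vectors by $u_{m,k}$ and their prefix sums by $T_{m,k}$. Then

$$|u_{m,k}|\le2,\qquad T_{m,K}=0,\qquad S_{m,k}=T_{m,k}+\frac kKS_{m,K}. \tag{6}$$

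Define

$$A=\max_{m,j}\|(T_{m,k,j})_k\|_\psi,\qquad B=\max_{k,j}\Big(\sum_mT_{m,k,j}^2\Big)^{1/2}.$$

We use a paired form of Chobanyan's step, as in [7], because it keeps positions aligned across groups. Let $h=\lfloor K/2\rfloor$. Apply Theorem 1 with uniform weights to the vectors $(u_{m,2l-1}-u_{m,2l})/4$, $l\le h$, and put

$$Y_{m,l}=\sum_{i\le l}\varepsilon_{m,i}(u_{m,2i-1}-u_{m,2i}).$$

From pair $l$, place the member with coefficient $+1$ at position $l$ and the other at position $K+1-l$. An unpaired user goes in the middle. The new prefixes satisfy

$$T'_{m,l}=\tfrac12(T_{m,2l}+Y_{m,l}),\qquad T'_{m,K-l}=-\tfrac12(T_{m,2l}-Y_{m,l})\qquad(1\le l\le h).$$

These formulas cover all positions below $K$. By (5),

$$B'\le\tfrac12B+2C_1\big(\sqrt M+\sqrt{\log K}\big).$$

To bound $A'$, replace $T_{m,2l}$ by $T_{m,2l-1}$ in the first formula, at a cost of at most $1$ per entry. Use the second formula only for positions above $h$. Each old prefix is then used at most once, and each $Y_{m,l}$ at most twice. Since $2h\le K$, (4) shows that the resulting sequence of $Y$-entries, padded with a zero, has $\psi$-norm at most $4C_1$. Hence

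$$A'\le\tfrac12A+2+2C_1.$$

After sufficiently many repetitions, $A\le C$ and $B\le C(\sqrt M+\sqrt{\log K})$. Together with (a) and (6), these bounds prove (b) and (c). □

*Remark 2:* The constant order cannot be improved. If half the profiles equal $1$ and half equal $-1$, consecutive imbalances differ by $1$ under every schedule. For the same data, a uniformly random schedule has $\mathbb ES_{m,k}^2=k(N-k)/(N-1)$.

*Remark 3:* With $M=1$, part (b) is the Steinitz statement with an exponential moment in place of the maximum over steps. Part (c) keeps the maximum over both steps and coordinates. It shows that $\log K$ parallel groups suffice to remove the logarithm in mean square.

## VII. Uniform Balance for Well-Conditioned Profiles

*Theorem 3:* Let $N\ge3$, and suppose the profiles are not all equal. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\sum_n(v_n-\bar v)(v_n-\bar v)^\top$. Then some order $\pi$ of the users satisfies

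$$\max_{k\le N}\Big\|\sum_{l\le k}(v_{\pi(l)}-\bar v)\Big\|_\infty\le C\sqrt{\log\kappa+\log\log N}.$$

For every divisor $M$ of $N$, cutting this order into $M$ equal segments gives a schedule whose imbalances are all at most twice this bound.

The idea is to maintain an order in which the feedback quickly forgets each input. That input then loads few constraints, even when the constraints cover every step.

Put $u_n=(v_n-\bar v)/2$. Let $\Pi$ be the projection onto their span, which has dimension at most $N$. Let $aN$ be the smallest nonzero eigenvalue of $\sum_nu_nu_n^\top$, so that $\kappa a\le1$. Set $L=\lceil\log_2N\rceil+1$.

A *window* is a set $J$ of consecutive positions, and $\Sigma_J=\sum_{k\in J}u_ku_k^\top$. Call an order *$(\theta,H)$-regular* if every window satisfies

$$\big(a|J|/\theta-H\big)\Pi\preceq\Sigma_J\preceq\big(\theta\kappa a|J|+H\big)\Pi. \tag{7}$$

### A. Signing a Regular Order

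*Lemma 5:* Suppose the order is $(\theta,H)$-regular, with $1\le\theta\le6$ and $H\ge1$. Then there are signs such that

$$\max_k\Big\|\sum_{l\le k}\varepsilon_lu_l\Big\|_\infty\le C\sqrt{\log(\kappa LH)}, \tag{8}$$

and such that every window $J$ satisfies

$$\max\Big\{\Big\|\sum_{k\in J}\varepsilon_ku_ku_k^\top\Big\|,\ \theta\kappa a\Big|\sum_{k\in J}\varepsilon_k\Big|\Big\}\le C\sqrt{L(\kappa a|J|+H)}. \tag{9}$$

*Proof:* Cut the order into blocks of length $\lceil\theta(H+1)/a\rceil$, with the last possibly shorter. By (7), each full block $I$ has $\Sigma_I\succeq\Pi$. Every block has $\|\Sigma_I\|\le U:=80\kappa H$.

*1) Bounds inside a block.* Let $I$ be a window inside a block. For scalars $(q_k)_{k\in I}$, put $Y_k=\sum_{i\in I,\,i\le k}q_iu_i$. We claim that

$$\sum_j\max_{k\in I}Y_{k,j}^2\le L^2U|q|^2,\qquad \sum_{k\in I}\langle u_k,Y_{k-1}\rangle^2\le L^2U^2|q|^2. \tag{10}$$

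Consider the $L$ generations of dyadic subwindows of $I$. For each such subwindow $D$, the vector $Y_D=\sum_{i\in D}q_iu_i$ satisfies $|Y_D|^2\le U\sum_{i\in D}q_i^2$. Thus $\sum_D|Y_D|^2\le LU|q|^2$. Each prefix is a disjoint union of at most $L$ subwindows, so Cauchy–Schwarz proves the first inequality.

For the second, the prefix before $k$ is the union of the left siblings of the dyadic subwindows that contain $k$. Each $D$ contributes at most $\sum_{k\in I}\langle u_k,Y_D\rangle^2\le U|Y_D|^2$. Cauchy–Schwarz again proves the claim.

*2) Total response to an input.* Fix $l$. For a block $I$ after position $l$, let $r_I$ be the value of $r_{l,\cdot}$ just before $I$. Take $q=(q_{l,k})_{k\in I}$ in (10). Then

$$r_{l,k}=r_I-\alpha Y_k,\qquad \langle u_k,r_I\rangle=q_{l,k}+\alpha\langle u_k,Y_{k-1}\rangle.$$

If $I$ is full, then $\Sigma_I\succeq\Pi$ and (10) give $|r_I|\le(1+\alpha LU)|q|\le2LU|q|$. By Lemma 1(i), the sum of $|r_I|^2$ over these blocks is at most $4L^2U^2/\alpha$.

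At most two further blocks matter: the last block and the part of the block containing $l$ that starts at $l$. Each starts with a response of norm at most $1$. The first inequality in (10), together with Lemma 1(i), now yields

$$\sum_I\sum_j\max_{k\in I}r_{l,k,j}^2\le W:=CL^2U^2. \tag{11}$$

*3) Constraints for (8).* For each block and coordinate, let $Z_{I,j}=\max_{k\in I}|X_{k,j}|$. This seminorm is $s$-Lipschitz. Cut $I$ into at most $U+1$ consecutive pieces, each with $\sum_ku_{k,j}^2\le2$.

On one piece, Lemma 1(ii), Lemma 1(iii), and Doob's $L^2$ inequality bound the expected maximum by $s+4\sqrt2\sigma$. Gaussian concentration for the maxima of the pieces then gives

$$\mathbb EZ_{I,j}\le s+4\sqrt2\sigma+s\sqrt{2\log(U+1)}.$$

Apply Lemma 4 with $t=2+\sqrt{2\log W}$. These constraints enforce (8). By (11), their total load on an input is at most $\alpha We^{-t^2/2}\le\alpha$.

*4) Constraints for (9).* For symmetric matrices $A_k$ of order at most $N$, the matrix Gaussian inequality [23] states that

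$$\mathbb E\Big\|\sum_kg_kA_k\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_kA_k^2\Big\|^{1/2}.$$

Put $b_J=2\sigma(\theta\kappa a|J|+H)^{1/2}$. Since $\sum_{k\in J}(u_ku_k^\top)^2\preceq\Sigma_J$, Lemma 1(iii) shows that $\|\sum_{k\in J}\varepsilon_ku_ku_k^\top\|$ has mean at most $C\sqrt L\,b_J$. It is also $b_J$-Lipschitz in $g$, because $\sum_{k\in J}\langle u_k,x\rangle^4\le\|\Sigma_J\|$ for unit $x$.

The seminorm $|\sum_{k\in J}\varepsilon_k|$ has mean and Lipschitz constant at most $2\sigma\sqrt{|J|}$. Apply Lemma 4 to these at most $2N^2$ seminorms with $t=\sqrt{2\log(200N^2)}$. Their total load is at most $1/100$. Since $\kappa a\le1$, they enforce (9).

Proposition 1 completes the proof. □

### B. Iterating the Order

*Proof of Theorem 3:* We first find a regular order. The matrix Chernoff bounds [23] also hold for sampling without replacement [24]. For a fixed window of a uniformly random order, with eigenvalues taken on the span, they give

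$$\Pr\{\lambda_{\max}(\Sigma_J)>(e-1)\kappa a|J|+t\}\le Ne^{-t},$$

$$\Pr\{\lambda_{\min}(\Sigma_J)<(1-e^{-1})a|J|-t\}\le Ne^{-t}.$$

A union bound over windows yields a $(2,H_0)$-regular order with $H_0=CL$.

Given a regular order, sign it by Lemma 5. List the positive users in their old order, followed by the negative users in reverse order. Because $\sum_ku_k=0$, each new prefix is, up to sign, half the sum or difference of an old prefix and a signed prefix. The largest prefix norm $A$ therefore satisfies

$$A'\le\tfrac12A+C\sqrt{\log(\kappa LH)}. \tag{12}$$

It remains to preserve regularity. Put $\delta=1/(4L)$. By the arithmetic–geometric mean inequality, the right side of (9) is at most

$$\Delta_J=\delta\big(a|J|/\theta+H\big)+h,\qquad h=C\kappa L^2.$$

Set $\theta'=(1+4\delta)\theta$ and $H'=(1+3\delta)H+3h$. Note that $1/\theta'\le(1-2\delta)/\theta$ and $\theta'\le2\theta$.

Let $I$ be one of the two sign classes of an old window $J$. Then $2\Sigma_I=\Sigma_J\pm\sum_J\varepsilon_ku_ku_k^\top$ and $2|I|=|J|\pm\sum_J\varepsilon_k$. By (7) and (9),

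$$2\Sigma_I-\frac{2a|I|}{\theta'}\Pi\succeq\Big(\frac{2\delta a|J|}{\theta}-H-2\Delta_J\Big)\Pi\succeq-H'\Pi,$$

$$2\Sigma_I-2\theta'\kappa a|I|\,\Pi\preceq\big(-4\delta\theta\kappa a|J|+H+3\Delta_J\big)\Pi\preceq H'\Pi.$$

Thus $I$ satisfies (7) with parameters $(\theta',H'/2)$. Every new window is a disjoint union of at most two such sets, so the new order is $(\theta',H')$-regular.

Repeat the step $L$ times. Throughout, $\theta\le2e<6$ and $H\le C\kappa L^3$, so Lemma 5 remains applicable. Initially $A\le N$. By (12), the final order has $A\le1+C\sqrt{\log(\kappa L)}$, which proves the bound. Each imbalance of a segment is a difference of two prefixes, which proves the last assertion. □

## VIII. Convergence and Training Delay Analysis

We now apply Theorem 2 to GHSL under label skew.

*Assumption 1 (Label Skew):* User $n$ has a class distribution $(a_{n,j})_j$ and loss $f_n=\sum_ja_{n,j}F_j$. Each class loss $F_j$ is $\beta$-smooth and $\mu$-strongly convex.

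*Assumption 2 (Additive Delay):* User $n$ takes time $\tau_n\in[0,\tau]$, regardless of its position. The per-round delay is the largest group sum of these times.

Each group starts from the global model $w(t)$, which includes the user-side and server-side parameters. Its users take exact gradient steps, and the group models are averaged:

$$w_{m,0}=w(t),\qquad w_{m,k}=w_{m,k-1}-\eta\nabla f_{\pi(m,k)}(w_{m,k-1}),\qquad w(t+1)=\frac1M\sum_mw_{m,K}.$$

Let $w^\star$ minimize $\sum_nf_n$. Put $G_j=|\nabla F_j(w^\star)|$ and $G=\sum_jG_j$.

*Theorem 4:* Under Assumptions 1 and 2, there is a schedule, depending only on the class distributions and delays, with the following properties. Its per-round delay exceeds the minimum over all partitions into $M$ groups by at most $C\tau$. For every $0<\eta\le1/\beta$ and every number $R$ of rounds,

$$|w(R)-w^\star|^2\le(1-\eta\mu)^{KR}|w(0)-w^\star|^2+C\Big(1+\frac{\log K}{M}\Big)\frac{\eta^2\beta G^2}{\mu}. \tag{13}$$

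If $\eta\mu K\le1$, the factor $1+\log K/M$ can be omitted.

*Proof:* Apply Theorem 2 to the profiles $v_n=((a_{n,j})_j,\tau_n/\tau)/\sqrt2$. Every partition has delay at least $M^{-1}\sum_n\tau_n$, so part (a) proves the delay bound.

Since $\sum_n\nabla f_n(w^\star)=0$,

$$z_{m,k}:=\sum_{l\le k}\nabla f_{\pi(m,l)}(w^\star)=\sqrt2\sum_jS_{m,k,j}\nabla F_j(w^\star),$$

where $j$ ranges over the classes. By Cauchy–Schwarz,

$$|z_{m,k}|^2\le2G\sum_jG_jS_{m,k,j}^2. \tag{14}$$

Following [9], set $e_{m,k}=w_{m,k}-w^\star+\eta z_{m,k}$. Consider one step. Write $f=f_{\pi(m,k)}$, $w=w_{m,k-1}$, and $w'=w^\star-\eta z_{m,k-1}$. Let $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then

$$e_{m,k}=w-w'-\eta\big(\nabla f(w)-\nabla f(w^\star)\big),$$

$$\langle\nabla f(w)-\nabla f(w^\star),w-w'\rangle=D(w',w)+D(w,w^\star)-D(w',w^\star).$$

Strong convexity gives $D(w',w)\ge\mu|w-w'|^2/2$. Smoothness and convexity give $|\nabla f(w)-\nabla f(w^\star)|^2\le2\beta D(w,w^\star)$ and $D(w',w^\star)\le\beta\eta^2|z_{m,k-1}|^2/2$. Since $\eta\beta\le1$,

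$$|e_{m,k}|^2\le(1-\eta\mu)|e_{m,k-1}|^2+\eta^3\beta|z_{m,k-1}|^2.$$

Because $\sum_mz_{m,K}=0$, the error $w(t+1)-w^\star$ is the average of the $e_{m,K}$. Jensen's inequality gives

$$|w(t+1)-w^\star|^2\le(1-\eta\mu)^K|w(t)-w^\star|^2+\frac{\eta^3\beta}{M}\sum_{k=1}^K(1-\eta\mu)^{K-k}\sum_m|z_{m,k-1}|^2. \tag{15}$$

Insert (14) and Theorem 2(c), and sum the geometric series over all steps. This proves (13).

Alternatively, Theorem 2(b) bounds the last term of (15) by $C\eta^3\beta KG^2$. If $\eta\mu K\le1$, then $1-(1-\eta\mu)^K\ge\eta\mu K/2$, and summing over rounds proves the final claim. □

*Remark 4:* With a fresh random schedule in each round, the same argument gives order $K\zeta^2$ in place of $G^2$, where $\zeta^2=N^{-1}\sum_n|\nabla f_n(w^\star)|^2$. Applying the Euclidean bound of [18] to the histograms gives $d\sum_jG_j^2$, which exceeds $G^2$ by a factor of up to $d$. Controlling every class lets one schedule attain $G^2$ without knowing which classes have large gradients.

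## IX. Conclusion

We have shown that arbitrary bounded user profiles admit a sequential-then-parallel schedule with constant imbalance in every coordinate, both in group totals and on average along each group. With at least $\log K$ groups, the mean-square imbalance across groups is also constant at every step. Under label skew, smoothness, strong convexity, and exact gradients, this balance removes the group length from the heterogeneity error at nearly optimal per-round delay. For well-conditioned profiles, we have also reduced the worst-prefix bound from $O(\sqrt{\log N})$ to $O(\sqrt{\log\log N})$. A constant worst-prefix bound and an efficient construction remain open.
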